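# How Many States Does Hidden Markov Anomaly Detection Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many hidden states are needed to reach the global optimum of hidden Markov anomaly detection, a latent variant of the one-class support vector machine. For features in $\mathbb R^d$ and outlier parameter $\nu=1$, the worst case is exactly $d+1$. For every $\nu<1$ it is $\Theta(d^2\log d)$ if the model has no transition weights. With transition weights it grows linearly with the sample size, already for sequences of length two in the plane. We also find the exact condition on kernel values that forces a single state: for sequences of length $T\ge2$, the threshold is $-(1-2/T)$. In particular, the optimal detector with a Gaussian kernel ignores the order of the observations. The $\Theta(d^2\log d)$ bound follows from a new result on enclosing polytopes whose vertices have a small sum of squared norms.

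## 1. Introduction

Latent variables let an anomaly detector describe data that alternates between several regimes. In *hidden Markov anomaly detection* (HMAD), Görnitz et al. (2015) score a sequence by its best hidden path and train this score with the objective of the one-class support vector machine (OC-SVM) (Schölkopf et al., 2001). The user chooses the number of hidden states, as in later latent-class detectors (Kauffmann et al., 2018). A supplementary experiment of Görnitz et al. found that this choice has little effect on performance. This suggests that the objective itself may stop making use of additional states.

Related effects are known elsewhere. Latent SVMs can lose mixture components during training (Girshick, 2012), and deep one-class models admit collapsed solutions (Ruff et al., 2018). Chen et al. (2013) remove latent states deliberately with a group-sparse penalty. For $\nu=1$ and without transitions, HMAD is an instance of kernel clustering (Khot & Naor, 2009), where three cells are now known to be optimal for Gaussian data (OpenAI, 2026). These results do not bound the number of states for $\nu<1$. For $n$ sequences of length $T$, we know of no earlier bound other than the trivial $nT$.

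In this paper, we determine the worst case over all training sets in $\mathbb R^d$:

| | $\nu=1$ | any fixed $0<\nu<1$ |
|---|---|---|
| without transitions | $d+1$ | $\Theta(d^2\log d)$ |
| with transitions, $T,d\ge2$ | $d+1$ | unbounded |

We also show that one state suffices whenever the kernel is at least $-(1-2/T)$, and that this constant is sharp.

The main technical work concerns polytopes that enclose a given set and whose vertices have a small sum of squared norms. This cost is a relative of the vertex index (Bezdek & Litvak, 2007; Gluskin & Litvak, 2008), and Ivanov (2026) discusses it for $2d$ points enclosing a ball. Those papers estimate the optimal *cost*. We determine the order of the *number of vertices* needed to attain it.

Section 2 sets up the problem. Section 3 treats detectors without transitions, and Section 4 treats the full model. Section 5 concludes. The longer proofs are in the supplementary material.

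## 2. The State Number

We are given sequences $x_1,\dots,x_n$ of length $T$. We identify each observation $x_i^t$ with its feature vector in a Hilbert space, so inner products of observations are kernel values. A detector with $k$ states is a vector $\boldsymbol w=(A,w_1,\dots,w_k)$ consisting of a transition matrix $A\in\mathbb R^{k\times k}$ and emission vectors $w_a$. Its squared norm is $\|A\|_F^2+\sum_a\|w_a\|^2$. The joint feature map $\Psi$ and the score $F_{\boldsymbol w}$ are defined by

$$\langle \boldsymbol w,\Psi(x,z)\rangle=\sum_{t=2}^T A_{z^{t-1}z^t}+\sum_{t=1}^T\langle w_{z^t},x^t\rangle,\qquad F_{\boldsymbol w}(x)=\max_{z\in\{1,\dots,k\}^T}\langle \boldsymbol w,\Psi(x,z)\rangle .$$

We take the prior on paths to be constant, as in the controlled experiment of Görnitz et al. (2015). We write $t_+=\max(0,t)$.

**Problem 1** (HMAD OPTIMIZATION PROBLEM). *Given $\nu\in(0,1]$, minimize over $\boldsymbol w$ and $\rho\in\mathbb R$*

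$$J(\boldsymbol w,\rho)=\frac12\|\boldsymbol w\|^2-\rho+\frac1{\nu n}\sum_{i=1}^n\big(\rho-F_{\boldsymbol w}(x_i)\big)_+ .$$

The *memoryless* problem is obtained by deleting the transition coordinates. For $T=1$ the two problems coincide.

The objective is a minimum of ordinary OC-SVM objectives, one for each assignment of paths. By OC-SVM duality, the optimal value with $k$ states is

$$J_k=-\frac12\max_{z_1,\dots,z_n}\ \min_{\alpha}\Big\|\sum_i\alpha_i\Psi(x_i,z_i)\Big\|^2,\qquad 0\le\alpha_i\le\frac1{\nu n},\quad\sum_i\alpha_i=1. \tag{1}$$

Every optimal $\boldsymbol w$ equals $\sum_i\alpha_i\Psi(x_i,z_i)$ for some maximizing assignment and any $\alpha$ that is minimizing for it. The value $J_k$ is non-increasing in $k$ and constant for $k\ge nT$. Padding a detector with a state whose weights are zero lowers no score.

**Definition 1** (STATE NUMBER). *The state number $k^*$ of a training set is the least $k$ with $J_k=J_{nT}$.*

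## 3. Memoryless Detectors

### 3.1. A Covering Problem

Without transitions, $F_{\boldsymbol w}(x)=\sum_t\max_a\langle w_a,x^t\rangle$. Enlarging the convex hull of the emission vectors can therefore only increase the scores. This leads to the following notions.

**Definition 2** (COVER AND ENERGY). *Let $V,W$ be finite families in $\mathbb R^d$. We call $V$ a cover of $W$ if $W\subset\operatorname{conv}(V\cup\{0\})$. Its energy is $\mathcal E(V)=\sum_{v\in V}\|v\|^2$.*

**Theorem 2** (SIZE OF OPTIMAL COVERS).

*(a) If a family $W$ of non-zero vectors in $\mathbb R^d$ has no cover of energy less than $\mathcal E(W)$, then it has at most $116\,d^2\log_2(16d)$ members.*

*(b) There is an absolute constant $c_1>0$ with the following property. For all large $d$ there is a finite $W\subset\mathbb R^d$ such that every cover of $W$ with at most $c_1d^2\log d$ members has energy greater than $\mathcal E(W)$.*

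*Proof.* See Supplementary Material A. □

**Remark 1.** Any number of vectors of length at most $s$ can be covered by a cross-polytope of energy $2d^2s^2$. Thus one length scale supports only $O(d^2)$ vectors. The lengths, however, range over arbitrarily many scales. Part (b) shows that about $\log d$ scales can be filled at once, and part (a) shows that further scales add nothing to the order.

### 3.2. Theoretical Analysis

**Theorem 3** (MEMORYLESS STATE NUMBER). *Fix $T\ge1$ and $0<\nu<1$. In the memoryless problem, every training set with observations in $\mathbb R^d$ satisfies*

$$k^*\le116\,d^2\log_2(16d)+1 .$$

*For all large $d$, some training set has $k^*\ge c_2d^2\log d$, where $c_2>0$ is an absolute constant.*

*Proof.* See Supplementary Material A. □

## 4. Hidden Markov Detectors

We now return to Problem 1 with its transition weights.

### 4.1. Collapse to One State

**Theorem 4** (COLLAPSE THRESHOLD). *Let $T\ge2$ and $0<\nu\le1$, and suppose that*

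$$\langle x_i^s,x_j^t\rangle\ge-(1-2/T)\qquad\text{for all } i,j,s,t. \tag{2}$$

*(a) The state number is $1$.*

*(b) If (2) is strict, then for every $k$ each optimal detector is, up to relabeling, the one-state solution padded with zeros. Every test sequence $x$ whose observations satisfy the bound (2) against the training observations has score*

$$F_{\boldsymbol w}(x)=(T-1)^2+\Big\langle w_1,\sum_{t}x^t\Big\rangle .$$

*(c) Part (a) fails if $1-2/T$ is replaced by any larger constant.*

*Proof.* See Supplementary Material B. □

**Remark 2.** Part (b) applies to the Gaussian kernel, and for $T\ge3$ to every non-negative kernel. Optimal HMAD is then an OC-SVM on the mean embedding of the observations, that is, a one-class support measure machine (Muandet & Schölkopf, 2013). Its level sets are invariant under permutations of time. Universality of the observation kernel therefore does not suffice for the level set consistency discussed in Section 4.3 of Görnitz et al. (2015). Their experiments are not contradicted: they use a local optimizer, and their gene model has a restricted state structure.

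### 4.2. The Case $\nu=1$

The next bound uses a merging argument familiar from kernel clustering (Khot & Naor, 2009). We include it for comparison with $\nu<1$.

**Proposition 5.** *For $\nu=1$ and every $T$, the largest state number in $\mathbb R^d$ is $d+1$, with or without transitions.*

*Proof.* In (1), necessarily $\alpha_i=1/n$. Take a maximizing assignment with the fewest states. Merging states $a$ and $b$ adds non-negative transition counts together, which cannot reduce $\|A\|_F^2$. It changes the emission part by $2\langle w_a,w_b\rangle$. Hence all these inner products are negative, and $\mathbb R^d$ contains at most $d+1$ such vectors.

Conversely, take $n=d+1$ constant sequences at the vertices of a centered regular simplex with pairwise inner products $-R$, where $R>n^2T^2$. The emission part of $\|\sum_i\Psi(x_i,z_i)\|^2$ is the sum of the inner products of observations that share a state. Giving each sequence its own state collects all positive terms and no negative term. Any other partition loses at least $R$, whereas the transition part is at most $n^2T^2$. □

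### 4.3. Unboundedly Many States

**Theorem 6** (STATE NUMBER WITH TRANSITIONS). *Let $T\ge2$, $0<\nu<1$, $k\ge2$ and $n>2k/\min(\nu,1-\nu)$. There are $n$ sequences of length $T$ in $\mathbb R^2$ with $k^*\ge k$.*

*Proof.* See Supplementary Material B. □

Since $k^*\le nT$, the worst case is $\Theta(n)$ for fixed $T$ and $\nu$. The construction adds states one at a time. Two new sequences are forced into the newest state at their penultimate position. Their last observations are chosen so that the cheapest continuation is a common transition into an unused state.

**Remark 3.** The states added in this construction have rapidly decreasing weights. Theorem 6 concerns exact optimality and gives no quantitative lower bound for approximate solutions.

## 5. Conclusion

We determined how many hidden states the HMAD objective can require. Kernels that are not too negative leave a single state. For general features in $\mathbb R^d$, passing from $\nu=1$ to any $\nu<1$ raises the memoryless worst case from $d+1$ to $\Theta(d^2\log d)$, and transition weights then remove every bound in terms of $d$. We have not settled scalar observations with transitions and $\nu<1$, nor the number of states used by local optima.

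# Supplementary Material

## A. Proofs of Results in Section 3

***Proof of Theorem 2(a).*** Suppose that $g=\langle w,v\rangle-\|w\|^2>0$, and put $w'=w-g(v-w)/\|v-w\|^2$. Then $w$ lies on the segment from $w'$ to $v$. Since $\|v-w\|\le\|v\|$,

$$\|w'\|^2=\|w\|^2-\frac{g^2}{\|v-w\|^2}\le\|w\|^2-\frac{g^2}{\|v\|^2}.$$

We apply this shortening to $W=(w_1,\dots,w_N)$ in two ways. Taking $v=w_b$ costs nothing, so the hypothesis gives

$$\langle w_a,w_b\rangle\le\min(\|w_a\|^2,\|w_b\|^2). \tag{A.1}$$

Adding an arbitrary $v$ costs $\|v\|^2$ and lets us shorten all eligible $w_a$ at once, so

$$\sum_a\big(\langle w_a,v\rangle-\|w_a\|^2\big)_+^2\le\|v\|^4. \tag{A.2}$$

Write $w_a=r_au_a$ with $r_a=\|w_a\|$. Put $t_{ab}=\langle u_a,u_b\rangle$ and $\varepsilon=1/(2\sqrt d)$, and fix $b$. If $t=t_{ab}\ge\varepsilon$, then (A.1) gives $r_b\le r_a/t\le4d\,r_b$. Hence some $L=2^lr_b$, with $l$ an integer and $1\le l\le\log_2(16d)$, satisfies $y:=r_a/L\in[t/4,t/2]$. For $v=Lu_b$, the $a$-th term of (A.2), divided by $L^4$, equals

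$$y^2(t-y)^2\ge(3/16)^2t^4\ge t^4/29 .$$

Summing over the possible values of $l$, we obtain

$$\sum_{a:\,t_{ab}\ge\varepsilon}t_{ab}^4\le29\log_2(16d). \tag{A.3}$$

We finish with the polynomial method of Delsarte et al. (1977). Let

$$p(t)=(t-\varepsilon)(t+2\varepsilon)^2=t^3+3\varepsilon t^2-4\varepsilon^3 .$$

We have $\sum_{a,b}t_{ab}^3=\|\sum_au_a^{\otimes3}\|^2\ge0$ and $\sum_{a,b}t_{ab}^2=\|\sum_au_au_a^\top\|_F^2\ge N^2/d$. Thus $\sum_{a,b}p(t_{ab})\ge8\varepsilon^3N^2$.

For $t\le\varepsilon$ we have $p(t)\le0$. For $t\ge\varepsilon$ we have $p(t)\le2t^4/\varepsilon$, because $s^3\le s^4$ and $3s^2-4\le s^4$ for $s\ge1$. By (A.3), $8\varepsilon^3N^2\le58N\log_2(16d)/\varepsilon$, which is the claim. □

For part (b) we use two published facts about a standard Gaussian vector $g$ with law $\gamma$. First, every closed set $B$ satisfies $E\exp(\operatorname{dist}(g,B)^2/4)\le1/\gamma(B)$ (Maurey, 1991). By Jensen's inequality,

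$$E\operatorname{dist}(g,B)^2\le4\log\big(1/\gamma(B)\big). \tag{A.4}$$

Second, for finitely many vectors $v_l$ and numbers $t_l>0$ (Šidák, 1967),

$$P\big(|\langle g,v_l\rangle|\le t_l\text{ for all }l\big)\ge\prod_lP\big(|\langle g,v_l\rangle|\le t_l\big). \tag{A.5}$$

The proof tests a random family against a discretized set of competitors, following the strategy of Gluskin (1981).

***Proof of Theorem 2(b).*** Let $\psi(t)=-\log P(|Z|\le t)$ for a standard normal $Z$. Since $t^2\psi(t)=O(\min(t,1/t))$, the constant

$$C_0=\sup_{t>0}\sum_{j\in\mathbb Z}(2^jt)^2\psi(2^jt)$$

is finite. Set

$$c=\min\big(1,1/(512C_0)\big),\qquad \ell=\lfloor(\log_2d)/40\rfloor,\qquad N=\ell\lfloor cd^2\rfloor,\qquad M=\lfloor N/2\rfloor .$$

Let $s_1,\dots,s_N$ take each of the values $2^{-1},\dots,2^{-\ell}$ exactly $\lfloor cd^2\rfloor$ times. Then $S:=\sum_as_a^2\le d^2/3$. For $G=(g_1,\dots,g_N)\in(\mathbb R^d)^N$, define $W$ by $w_a=s_ag_a/\sqrt d$.

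Call $G$ *compressible* if $W$ has a cover $(v_1,\dots,v_M)$ of energy at most $S+d$. Smaller covers can be padded with zeros, so it suffices to find an incompressible $G$ with $\mathcal E(W)\le S+d$. Suppose there is none. For standard Gaussian $G$, the energy $\mathcal E(W)$ has mean $S$ and variance at most $d$. By Chebyshev's inequality, the compressible points then include a set of measure at least $1/2$. We derive a contradiction for large $d$. All implied constants are absolute.

*Step 1: most vectors have a cheap representation.* Fix a compressible $G$ and its cover. Write $w_a=\sum_l\lambda_{al}v_l$ with $\lambda_{al}\ge0$ and $\sum_l\lambda_{al}\le1$. Call $l$ *short* if $\|v_l\|^2\le\sqrt d$, and *long* otherwise. There are at most $d^{3/2}$ long indices. For $\mu\in\mathbb R^M$ put

$$\operatorname{cost}(\mu)=\sum_{l\text{ short}}\mu_l^2+\frac12\sum_{l\text{ long}}|\mu_l| .$$

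For each short $l$, list the indices $a$ with $\lambda_{al}>3/4$. These lists are disjoint. Call the first member of a list its *leader*, and let $\pi(a)$ be the predecessor of any other member $a$. If $\pi(a)$ is defined, put

$$\tilde w_a=w_a-w_{\pi(a)},\qquad\mu_a=\lambda_a-\lambda_{\pi(a)} .$$

Otherwise put $\tilde w_a=w_a$ and $\mu_a=\lambda_a$. Let $\kappa_a=1$ for the at most $M$ leaders, and $\kappa_a=3/4$ for all other indices. Then

$$\tilde w_a=\sum_l\mu_{al}v_l,\qquad\|\mu_a\|_1\le1,\qquad\operatorname{cost}(\mu_a)\le\kappa_a .$$

Indeed, an index with a predecessor has $\|\mu_a\|_1\le1/2$, and an index in no list has all short coefficients at most $3/4$.

*Step 2: discretization.* Let $\mu_a^{\rm sh}$ be the short part of $\mu_a$, and let $m=\lceil d^{3/4}\rceil$. We use Maurey's sampling method (Pisier, 1981). Let $\hat\mu_a$ be the average of $m$ independent random vectors. Each equals the $l$-th coordinate vector times $\operatorname{sign}(\mu_{al})$ with probability $|\mu_{al}|$, for short $l$, and is zero otherwise. A variance computation shows that some realization satisfies

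$$\|\hat\mu_a-\mu_a^{\rm sh}\|^2+d^{-1/2}\Big\|\sum_{l\text{ short}}(\hat\mu_{al}-\mu_{al})v_l\Big\|^2\le\frac2m .$$

For long $l$, round the coordinates of $v_l$ toward zero to multiples of $1/d$. The result $\hat v_l\ne0$ satisfies $\|\hat v_l\|\le\|v_l\|$ and $\|\hat v_l-v_l\|\le d^{-1/2}$. Writing $E_L=\sum_{l\text{ long}}\|\hat v_l\|^2$, we have

$$\begin{gathered}\Big\|\tilde w_a-\sum_{l\text{ short}}\hat\mu_{al}v_l-\sum_{l\text{ long}}\mu_{al}\hat v_l\Big\|\le3d^{-1/8},\\ \|\hat\mu_a\|^2+\frac12\sum_{l\text{ long}}|\mu_{al}|\le\kappa_a+3d^{-3/8},\qquad\sum_{l\text{ short}}\|v_l\|^2\le S+d-E_L .\end{gathered} \tag{A.6}$$

The *code* of $G$ consists of $\pi$, $\kappa$, $\hat\mu$ and the list of rounded long vectors. It records neither the short vectors nor the long coefficients. The number of codes is at most

$$(N+1)^N\,2^N\,(2M+1)^{mN}\,(2d^2+1)^{d^{5/2}}=\exp O(d^{11/4}\log^2d).$$

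Hence there is a code whose set $B$ of compressible points has a closure of measure at least $\exp(-O(d^{11/4}\log^2d))$. Fix this code. From now on $G$ is a fresh standard Gaussian vector, and $w_a,\tilde w_a$ are formed from $G$ using the fixed $\pi$. By (A.4),

$$E\operatorname{dist}(G,B)^2=O(d^{11/4}\log^2d). \tag{A.7}$$

*Step 3: test vectors.* Let $y_a$ be the nearest point to $w_a$ in the symmetric convex set

$$K_a=\{y:|\langle y,\hat v_l\rangle|\le s_a^2/4\text{ for all long }l\}.$$

The $y_a$ are independent and symmetrically distributed, and $\|y_a\|\le\|w_a\|$. Put $r=w_a-y_a$. Every $y\in K_a$ satisfies $\langle r,y\rangle\le\langle r,y_a\rangle$, so

$$\|w_a-y/2\|^2\ge2\langle r,w_a-y/2\rangle-\|r\|^2\ge\langle r,w_a\rangle .$$

Thus $\langle y_a,w_a\rangle\ge\|w_a\|^2-\operatorname{dist}(w_a,K_a/2)^2$. With $t_{al}=s_a\sqrt d/(8\|\hat v_l\|)$, inequalities (A.4) and (A.5) give

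$$E\operatorname{dist}(w_a,K_a/2)^2\le\frac{4s_a^2}d\sum_{l\text{ long}}\psi(t_{al})=\frac{256}{d^2}\sum_{l\text{ long}}\|\hat v_l\|^2\,t_{al}^2\,\psi(t_{al}).$$

The scales are dyadic, so the sum over $a$ is at most $256cC_0E_L\le E_L/2$, whatever the number of scales. Independence also gives $E\langle y_a,w_{\pi(a)}\rangle=0$. Therefore

$$2\sum_aE\langle y_a,\tilde w_a\rangle\ge2S-E_L . \tag{A.8}$$

*Step 4: comparison.* Take any $G'\in B$, with its vectors $\tilde w_a'$ and its cover satisfying (A.6). Since $\pi$ is injective and $s_a\le1/2$,

$$\sum_a\|\tilde w_a-\tilde w_a'\|^2\le\|G-G'\|^2/d .$$

We pair (A.6) with $2y_a$ and sum over $a$. For the short vectors we use $2\langle u,v\rangle\le\|u\|^2+\|v\|^2$. For the long vectors we use $y_a\in K_a$. With $Y^2=\sum_a\|y_a\|^2$, this yields

$$\begin{aligned}2\sum_a\langle y_a,\tilde w_a\rangle\le{}&\sum_l\Big\|\sum_a\hat\mu_{al}y_a\Big\|^2+S+d-E_L+\sum_as_a^2\big(\kappa_a-\|\hat\mu_a\|^2+3d^{-3/8}\big)\\&+2Y\Big(3\sqrt N\,d^{-1/8}+\frac{\|G-G'\|}{\sqrt d}\Big).\end{aligned}$$

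The right side depends on $G'$ only through $\|G-G'\|$, which we may therefore replace by $\operatorname{dist}(G,B)$.

Now take expectations. By independence and symmetry, the first term has mean at most $\sum_as_a^2\|\hat\mu_a\|^2$. Since $EY^2\le S$, Cauchy–Schwarz and (A.7) bound the mean of the last term by $O(d^{15/8}\log d)$. Comparison with (A.8) gives

$$\sum_as_a^2(1-\kappa_a)=O(d^{15/8}\log d).$$

But at least $N/2$ indices have $\kappa_a=3/4$, and $s_a^2\ge d^{-1/20}$. The left side is thus at least $Nd^{-1/20}/8=\Omega(d^{39/20})$. Since $39/20>15/8$, this is a contradiction. □

***Proof of Theorem 3.*** Let $W$ consist of the non-zero vectors of an optimal detector with $nT$ states. For any cover $V$ of $W$, the detector $V\cup\{0\}$ has scores at least as large. Hence no cover has smaller energy, and $W\cup\{0\}$ is itself optimal. Theorem 2(a) gives the upper bound.

For the lower bound, take $W\subset\mathbb R^{d-1}$ from Theorem 2(b) and let $M=\lfloor c_1(d-1)^2\log(d-1)\rfloor$. The $M$-tuples $V$ in $\mathbb R^{d-1}$ with $\mathcal E(V)\le\mathcal E(W)$ form a compact set, and none of them covers $W$. By strict separation, each admits a vector $y$ with $\max_{w\in W}\langle w,y\rangle\ge1>\max_l\langle v_l,y\rangle$. By compactness, there are a finite set $D$ and an $\varepsilon>0$ such that:

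- every $y\in D$ has $\max_{w\in W}\langle w,y\rangle\ge1$;
- every such $V$ has $\max_l\langle v_l,y\rangle\le1-\varepsilon$ for some $y\in D$.

Let $e$ be a unit vector orthogonal to $\mathbb R^{d-1}$, and let $R$ be large. For each $y\in D$ take the constant sequence with observation $Ry/T$. Add copies of the constant sequence with observation $e/T$ until they form a fraction $p>\nu$ of the sample. The detector $\{e\}\cup W/R$ with $\rho=1$ has objective $-\frac12+\mathcal E(W)/(2R^2)$.

Suppose that a detector with $M$ states and offset $\rho$ does at least as well. Write its vectors as $h_le+v_l/R$ with $v_l\perp e$. Put $h=\max_lh_l$ and $\beta=\min(1,p/\nu-1)>0$. Bounding its objective from below gives

$$\frac{(h-1)^2}2+\beta|\rho-h|+\frac{\mathcal E(V)}{2R^2}+\frac1{\nu n}\sum_{y\in D}\Big(\rho-\max_l\langle v_l,y\rangle\Big)_+\le\frac{\mathcal E(W)}{2R^2}.$$

All four terms on the left are non-negative. Hence $\mathcal E(V)\le\mathcal E(W)$ and $\rho=1+O(1/R)$. The fourth term is then at least $(\varepsilon-O(1/R))/(\nu n)$, which is impossible for large $R$. Thus $k^*>M$. □

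## B. Proofs of Results in Section 4

For two paths $z,\bar z$, call a cell $(s,t)\in\{1,\dots,T\}^2$ a *mismatch* if $z^s\ne\bar z^t$. Let $m$ be the number of mismatches. Let $m'$ be the number of pairs $s,t\ge2$ with $(z^{s-1},z^s)\ne(\bar z^{t-1},\bar z^t)$.

**Lemma 1.** *We have $m'\ge(1-2/T)\,m$.*

*Proof.* View each of the $2T-1$ diagonals $s-t=\text{const}$ as a path graph. Then $m'$ counts the edges that touch a mismatch. On a diagonal containing a match, map each mismatch to its edge in the direction of one fixed match. This map is injective. A diagonal without a match has one edge fewer than it has cells. Hence $m'\ge m-f$, where $f$ is the number of diagonals without a match.

Suppose state $a$ occurs $p_a$ times in $z$ and $q_a$ times in $\bar z$. Let $\sigma$ be the largest value of $p_a+q_a$ among states occurring in both, or $0$ if there are none. Two non-empty sets of integers of sizes $p$ and $q$ have at least $p+q-1$ distinct differences. Thus $f\le2T-\sigma$. Moreover,

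$$T^2-m=\sum_ap_aq_a\le\frac\sigma4\sum_a(p_a+q_a)=\frac{\sigma T}2 .$$

Together these give $f\le2m/T$. □

***Proof of Theorem 4.*** Let $\mathbf 1$ denote the constant path. Expanding the feature map gives

$$\langle\Psi(x,\mathbf 1),\Psi(\bar x,\mathbf 1)\rangle-\langle\Psi(x,z),\Psi(\bar x,\bar z)\rangle=m'+\sum_{(s,t)\text{ mismatch}}\langle x^s,\bar x^t\rangle . \tag{B.1}$$

Under (2), Lemma 1 shows that this is non-negative. The constant assignment therefore maximizes the squared norm in (1) for every $\alpha$ simultaneously. This proves (a).

For (b), take a maximizing assignment belonging to an optimal $\boldsymbol w$, and let $\alpha$ be minimizing for the constant assignment. By the preceding inequality, $\alpha$ is minimizing for both assignments, and (B.1) vanishes for all pairs $i,j$ in its support. Strictness of (2) then excludes any mismatch among these pairs. Thus $\boldsymbol w=\sum_i\alpha_i\Psi(x_i,\mathbf 1)$ after relabeling. Applying (B.1) to each $x_i$ and a test sequence shows that the constant path is optimal for the test sequence. This gives the formula.

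For (c), let $c>1-2/T$. Take one sequence whose observations are the vertices of a regular simplex with pairwise inner products $-c$. Let $z=\bar z$ use $T$ distinct states. Then (B.1) equals $(T-1)(T-2)-cT(T-1)<0$, so $J_T<J_1$. □

***Proof of Theorem 6.*** We work with $nT$ states and put $C=1/(\nu n)$. The sample will consist of pairs $x_i^\pm$ for $3\le i\le k$, together with $n-2(k-2)$ copies of a sequence $x_0$. There are more than $\nu n$ copies of $x_0$ and fewer than $\nu n$ other sequences. For each $\boldsymbol w$, the optimal offset is therefore $\rho=F_{\boldsymbol w}(x_0)$. The objective becomes $H_k$, where

$$H_j(\boldsymbol w)=\frac12\|\boldsymbol w\|^2-F_{\boldsymbol w}(x_0)+C\sum_{i=3}^j\sum_\pm\big(F_{\boldsymbol w}(x_0)-F_{\boldsymbol w}(x_i^\pm)\big)_+ .$$

Let $S_1$ be the open sector of non-zero vectors with polar angle in $(-\pi/12,\pi/12)$. Divide the angles $(2\pi/3,3\pi/4)$ into consecutive open sectors $S_2,\dots,S_k$. Let $u_j$ be the unit bisector of $S_j$. For $j\ge2$, these sectors have three properties:

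- Every $v\in S_j$ satisfies $\langle u_1,v\rangle\le-\|v\|/2$.
- A normal $q_j$ to the first boundary ray of $S_j$ has positive inner product with all of $S_j$ and negative inner product with all earlier sectors.
- The vector $u_j$ is parallel to no vector in an earlier sector.

Put $R=10T$, $x_0=(Ru_1,\dots,Ru_1,Ru_2)$ and $z_0=(1,\dots,1,2)$. We choose the pairs inductively so that $H_j$ has a unique minimizer $\boldsymbol w^{(j)}$ up to relabeling, and this minimizer satisfies:

1. $\|\boldsymbol w^{(j)}-\Psi(x_0,z_0)\|<1$, and $w^{(j)}_a\in S_a$ for $a\le j$.
2. The unique best path of $x_0$ is $z_0$. For $3\le i\le j$, the unique best path of $x_i^\pm$ is $(1,\dots,1,i-1,i)$.

For $j=k$ this proves the theorem. An optimal detector with fewer than $k$ states could be padded to a minimizer with fewer than $k$ non-zero emission vectors.

*Base case.* The minimizers of $H_2$ are the vectors $\Psi(x_0,z)$ of largest norm. All inner products of observations have absolute value at least $R^2/2>T^2$. As in Proposition 5, the maximizing path is $z_0$ up to relabeling. Property 1 is immediate, and property 2 follows from Cauchy–Schwarz.

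*The next pair.* Assume the claim for some $j$ with $2\le j<k$. Let $\bar H$ be $H_j$ with the paths in property 2 held fixed. It is strongly convex and equals $H_j$ near $\boldsymbol w^{(j)}$, so $\boldsymbol w^{(j)}$ is its minimizer. None of these paths leaves state $j$ or visits a higher state. The coordinates $A_{jc}$ (all $c$) and $w_c$ ($c>j$) thus enter $\bar H$ only through the squared norm. We call them *free*. They vanish at $\boldsymbol w^{(j)}$.

Put $y^\pm=u_{j+1}\pm\Lambda u_{j+1}^\perp$. Choose $\Lambda$ so large that, for each $a\le j$, one of the two numbers $\langle w_a^{(j)},y^\pm\rangle$ is negative. For parameters $\tau$ and $\eta>0$, define

$$x_{j+1}^\pm=(Ru_1,\dots,Ru_1,\ \tau q_j,\ \eta y^\pm).$$

Let $\xi(\boldsymbol w)$ be $\langle\boldsymbol w,\Psi(x_0,z_0)\rangle$ minus the score of the prefix $(1,\dots,1,j)$ on the first $T-1$ positions of these sequences. This linear function involves no free coordinate. Given $0<\delta<\min(1,C)$, choose $\tau$ so that $\xi(\boldsymbol w^{(j)})=\delta$. The number $\tau$ stays bounded as $\delta$ varies.

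By property 1, all transition weights of $\boldsymbol w^{(j)}$ have absolute value below $T$, and $\langle w_1^{(j)},Ru_1\rangle\ge R^2-R$. The choice of $\tau$ gives

$$\langle w_j^{(j)},\tau q_j\rangle\ge R^2-R-3T-1>R^2/2 .$$

In particular, $\tau>0$. At each prefix position, the prescribed state thus has emission score above $R^2/2$, and every other state has emission score at most $0$. Changing one state alters the transition score by less than $4T$.

Hence there is a closed ball $U$ around $\boldsymbol w^{(j)}$, independent of $\delta$ and $\eta$, on which all best paths of the new sequences begin with this prefix. Shrink $U$ so that properties 1 and 2 and the sign condition on $y^\pm$ hold throughout it. On $U$ we then have $H_{j+1}=\min_{b,c}G_{bc}$, where

$$G_{bc}=\bar H+C\big(\xi-A_{jb}-\eta\langle w_b,y^+\rangle\big)_++C\big(\xi-A_{jc}-\eta\langle w_c,y^-\rangle\big)_+ .$$

The functions $H_j$ and $\bar H$ are continuous and coercive. We can therefore fix $\delta$ so small that $\{\bar H\le\min\bar H+2C\delta\}$ lies in $U$, and $\{H_j\le\min H_j+2C\delta\}$ lies in $U$ up to relabeling. Since $H_{j+1}\ge H_j$ and $H_{j+1}(\boldsymbol w^{(j)})\le\min H_j+2C\delta$, every minimizer of $H_{j+1}$ lies in $U$ up to relabeling.

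*Comparing the last states.* Let

$$\varphi(\xi)=\min_{B\in\mathbb R}\big[\tfrac12B^2+C(\xi-B)_+\big].$$

This convex differentiable function equals $\xi_+^2/2$ for $\xi\le C$ and is strictly increasing for $\xi\ge0$. For $\lambda>0$, let $\boldsymbol w_\lambda$ minimize $\bar H+\lambda\varphi(\xi)$. Denote the minimum by $\theta(\lambda)$ and put $\xi_\lambda=\xi(\boldsymbol w_\lambda)$.

Comparison with $\boldsymbol w^{(j)}$ gives $\xi_\lambda\le\delta$. Also $\xi_\lambda>0$: otherwise $\varphi'(\xi_\lambda)=0$, so $\boldsymbol w_\lambda$ would minimize $\bar H$, forcing $\xi_\lambda=\delta$. Comparing the minimizers for two values of $\lambda$ now shows that $\theta$ is strictly increasing and $\xi_\lambda$ is non-increasing. There are three cases.

- **Two different states, $b\ne c$.** Both $A_{jb}$ and $A_{jc}$ are free. On $U$ we therefore have $G_{bc}\ge\theta(2)-O(\eta)>\theta(1)$ for small $\eta$.

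- **One old state, $b=c\le j$.** One of the two emission scores is negative. On $U$ we therefore have $G_{cc}\ge\bar H+C(\xi-A_{jc})_+\ge\theta(1)$.

- **One new state, $b=c>j$.** By strict convexity and reflection symmetry, the unconstrained minimizer of $G_{cc}$ has $w_c=\beta u_{j+1}$ for some $\beta$. Put $\lambda=1/(1+\eta^2)$. The minimum of
$$\tfrac12(A_{jc}^2+\beta^2)+2C(\xi-A_{jc}-\eta\beta)_+$$
over $(A_{jc},\beta)$ is strictly increasing for $\xi\ge0$. For $\xi\le C$ it equals $\lambda\varphi(\xi)$ and is attained at $\lambda\xi_+(1,\eta)$. Comparison with $\boldsymbol w^{(j)}$ again forces $\xi\le\delta$. The minimizer of $G_{cc}$ is thus $\boldsymbol w_\lambda$ with these coordinates inserted, and its value is $\theta(\lambda)<\theta(1)$. It lies in $U$, since there $\bar H\le\min G_{cc}\le\min\bar H+2C\delta$.

For small $\eta$, only the third case attains the minimum of $H_{j+1}$. The minimizer is unique apart from the label $c$, which we take to be $j+1$. Its new emission vector $\lambda\xi_\lambda\eta\,u_{j+1}$ belongs to $S_{j+1}$.

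At the last position of $x_{j+1}^\pm$, state $j+1$ contributes $\xi_\lambda\ge\xi_1>0$, and $\xi_1$ does not depend on $\eta$. Every other state contributes $O(\eta)$. So for small $\eta$ the new best paths are unique. The remaining requirements hold because the minimizer lies in $U$. This completes the induction. □
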